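# Granger Causal Graphs Are Generically Identifiable under Irregular and Informative Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Laboratory tests are taken rarely, at different times for different variables, and often because of the patient's unobserved condition. We ask whether such records determine the Granger causal graph at the time scale on which the variables interact. For discrete Hawkes networks with self-dependence, we prove that they almost always do. The result holds for every graph, memory depth and analytic link with nonvanishing derivative, outside a single null set of coefficients. The schedule is arbitrary, provided that each variable has enough opportunities to be measured. The decision to test may depend on time and on the entire hidden state in an unknown way. We also prove a Lipschitz stability bound, which gives a non-asymptotic estimation error of order \(M^{-1/2}\) from \(M\) patients. Finally, we characterize exactly the schedules that identify the complete-data law of every hidden Markov model with an invertible transition matrix under such sampling.

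## 1 Introduction

A clinical alarm is easier to act on when it comes with an account of which physiologic derangements drive which others. Wei et al. [2021] obtained such an account for sepsis by fitting a Granger causal graph with a generalized linear model for binary time series, the discrete Hawkes network. Their error bound assumes that every node is observed at every step. Their data are hourly, but most laboratory values arrive about once a day, and the gaps are closed by forward filling. They also caution that tests are prompted by clinical suspicion, whose causes may be missing from the data.

This leaves a basic question open: do such records determine the hourly graph at all? There are three obstacles. Across a long gap, direct and indirect effects are mixed, and different dynamics can produce the same multi-step transitions. When tests are asynchronous, the full state is never seen. When sick patients are tested more often, even the recorded values are biased.

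We show that, for almost every discrete Hawkes network with self-dependence, all three obstacles can be overcome together (Theorem 1). No two tests need ever be simultaneous or consecutive, the gaps can be arbitrarily long, and the unknown testing probabilities may change at every step. For first-order networks tested once a day, five days generically suffice, whatever the number of nodes (Proposition 1). Identification persists when testing is driven by additional latent variables (Theorem 2 and Corollary 2).

The proof has three steps. We first cancel the testing probabilities from the law of the record. The Skolem–Mahler–Lech theorem then shows that any competing network must arise from the true one by multiplying its eigenvalues by roots of unity. Finally, we prove that this operation generically destroys the structure of a network.

**Related work.** Gong et al. [2015] and Tank et al. [2019] identify first-order linear autoregressions with non-Gaussian noise from periodically subsampled or mixed-frequency data. Anderson et al. [2016] prove generic identifiability for linear models in which some series are seen at every step. Reiter [2026] identifies linear effects under periodic observation patterns using instruments. For nonlinear dynamics, Danks and Plis [2013] and Hyttinen et al. [2016] recover equivalence classes of graphs. The closest nonlinear result is that of Liu et al. [2023]. They identify the graph of a first-order process whose coordinates are all observed every \(k\) steps, under faithfulness, completeness and self-causation assumptions. Mark et al. [2019] estimate a logistic network from independently thinned events. In all of these works, the sampling is not driven by an unknown function of the state. Our results concern finite-state dynamics, so they do not contain the continuous-valued results above.

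Informative observation times are usually handled by a joint model [Lange et al., 2015]. Wu et al. [2026] assume, as we do, that a latent state drives the missingness, and prove identification for a structured class of continuous-state models. Standard identification theorems for hidden Markov models [Allman et al., 2009, Alexandrovich et al., 2016] use the same emission law at every step, which fails here.

Several of our tools are classical. Recovering operators from a matrix of past and future probabilities comes from realization theory [Blackwell and Koopmans, 1957, Hsu et al., 2012]. The ambiguity of matrix roots in panel data is discussed by Singer and Spilerman [1976], and Barsotti et al. [2014] exploit the commutation of a transition matrix with its subsampled version. The idea that irregular sampling can prevent aliasing goes back to Shapiro and Silverman [1960].

## 2 Problem set-up and proposed model

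### 2.1 Discrete Hawkes network

**Model formulation.** Consider \(N\) binary series \(y_t^{(i)}\) with memory depth \(d\). The state \(Z_t=(y_t,\dots,y_{t-d+1})\) takes \(n=2^{Nd}\) values. In a *network*, the coordinates of \(y_t\) are independent given the past, and \(y_t^{(i)}=1\) with probability \(p_i(Z_{t-1})\). Let \(\mathcal C_d\) be the set of transition matrices of \(Z_t\) obtained from arbitrary functions \(p_i\) with values in \([0,1]\). The law \(\mu\) of \(Z_0\) is arbitrary.

The discrete Hawkes network \(P_\theta\in\mathcal C_d\) is given by
\[
p_i(Z_{t-1})=g\Big(\nu_i+\sum_{j=1}^N\sum_{\tau=1}^d\alpha_{ij\tau}\,y^{(j)}_{t-\tau}\Big), \tag{1}
\]
where the link \(g\) maps an open interval \(J\) into \((0,1)\). This is model (2) of Wei et al. [2021] without exogenous inputs. For a set \(\Gamma\) of triples \((i,j,\tau)\), let \(\Theta_\Gamma\) be the set of \(\theta=(\nu,\alpha)\) with \(\alpha\) supported on \(\Gamma\) and all arguments of \(g\) in \(J\). It is open and convex in its free coordinates. "Almost every" refers to Lebesgue measure on \(\Theta_\Gamma\), so our statements apply to each sparse graph separately.

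**Granger causal graph.** The graph has an edge \(j\to i\) if \(p_i\) depends on some lag of \(y^{(j)}\). In (1), this means that some \(\alpha_{ij\tau}\ne0\). A node is *isolated* if \(\Gamma\) joins it to no other node in either direction.

### 2.2 Irregular and informative sampling

**Schedule.** Node \(i\) can be tested only at times in a known set \(\mathcal T_i\subset\{1,2,\dots\}\). The schedule has *\(m\) rounds* up to time \(T\) if \(\{1,\dots,T\}\) splits into \(m\) consecutive intervals, each meeting every \(\mathcal T_i\). The intervals may have any lengths.

**Testing mechanism.** At time \(t\), a set \(S_t\subset\{i:t\in\mathcal T_i\}\) of tests is ordered with unknown probability \(\pi_t(S_t\mid Z_t)\). These choices are independent given the whole path of \(Z\). They may depend on unmeasured nodes and on the value about to be measured. No relation is assumed between the functions \(\pi_t\) at different times.

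**Record.** We observe \(O_t=(S_t,(y_t^{(i)})_{i\in S_t})\). The law of \((O_1,\dots,O_T)\) is a probability vector \(\mathcal L\).

## 3 Parameter estimation by minimum distance

**Preliminaries.** Let \(D_{i,s}\), \(0\le s<d\), be the diagonal matrix of multiplication by the lag-\(s\) value of node \(i\), and put \(D_i=D_{i,0}\). Every \(P\in\mathcal C_d\) satisfies
\[
P\mathbf 1=\mathbf 1,\qquad D_{i,s}P=PD_{i,s+1}\quad(0\le s\le d-2). \tag{2}
\]
For invertible \(P\), write \(X(t)=P^tXP^{-t}\). Thus \(D_{i,s}=D_i(-s)\).

Let \(E_{t,o}\) be diagonal with entries \(\mathbb P(O_t=o\mid Z_t=z)\). Then \(\sum_oE_{t,o}=I\) and
\[
\mathcal L(o_1,\dots,o_T)=\mu PE_{1,o_1}\cdots PE_{T,o_T}\mathbf 1 . \tag{3}
\]
For invertible \(P\), this equals \(\mu E_{1,o_1}(1)\cdots E_{T,o_T}(T)\mathbf 1\). Summing \(E_{t,o}\) over the outcomes in which node \(i\) is tested gives a diagonal matrix \(G_{t,i}\). Summing over those in which it is tested and equals 1 gives \(G_{t,i}D_i\).

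**Estimation method.** A *candidate* consists of any initial law \(\mu'\), any \(P'\in\mathcal C_d\) and any testing mechanism \(\pi'\) on the given schedule. Write \(\mathcal L'\) for its record law. Candidates form a compact set. Given the empirical law \(\widehat{\mathcal L}\) of \(M\) independent records, let \(\widehat P\) be the transition matrix of a candidate minimizing
\[
\|\mathcal L'-\widehat{\mathcal L}\|_2 . \tag{4}
\]
We declare \(j\to i\) if, at some state, changing one lag of node \(j\) changes \(\widehat p_i\) by more than \(M^{-1/4}\). The method uses neither \(g\) nor \(\Gamma\).

## 4 Identifiability and non-asymptotic error bound

**Main result.** We need two assumptions on the true model. Neither is imposed on the candidates.

**Assumption 1.** The link \(g\) is real analytic and \(g'\) never vanishes. The set \(\Gamma\) contains all self-lags \((i,i,\tau)\), \(1\le\tau\le d\).

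**Assumption 2.** If \(t\in\mathcal T_i\), then node \(i\) is tested at time \(t\) with positive probability in every state. Equivalently, \(G_{t,i}\) is invertible.

The linear link on \((0,1)\), the sigmoid link and the probit link all satisfy Assumption 1.

Call \(P\in\mathcal C_d\) *non-degenerate* if every \(p_i\) takes values in \((0,1)\), \(P\) is invertible, and \(P^k\) has simple spectrum for all \(k\ge1\). Let \(c=c(n)\) be the integer defined in Appendix A.1, and put \(m=(2n-1)c\). Throughout, \(\|\cdot\|\) is the maximum absolute row sum. The first lemma removes the testing mechanism.

**Lemma 1.** Let \(P\) be non-degenerate, let Assumption 2 hold, and let the schedule have \(m\) rounds. Let \((t_0,t_1]\) be the union of the middle \(c\) rounds. There are \(\delta_0,C_0>0\) with the following property. If a candidate has \(\delta=\|\mathcal L'-\mathcal L\|_2\le\delta_0\), then \(P'\) is invertible, and some invertible \(U\) satisfies \(\|U\|,\|U^{-1}\|,\|P'^{-1}\|\le C_0\) and
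\[
\|U\mathbf 1-\mathbf 1\|\le C_0\delta,\qquad
\|UP'^tD_iP'^{-t}U^{-1}-D_i(t)\|\le C_0\delta \tag{5}
\]
for all \(i\) and all \(t\in\mathcal T_i\cap(t_0,t_1]\).

To describe the remaining ambiguity, fix \(k\ge1\) and \(\phi\in\mathbb Z^N\). Let \(R\) be a complex matrix with \(RP=PR\), \(R^k=I\) and \(R\mathbf 1=\mathbf 1\). Put
\[
Q=PR,\qquad B_i=R^{-\phi_i}D_iR^{\phi_i}.
\]
We call \(R\) a *\((k,\phi)\)-twist* if it preserves the following identities of a network.

* **(T1) Finite memory.** The matrices \(R^{-\phi_i-s}D_{i,s}R^{\phi_i+s}\) commute for all \(i\) and \(0\le s<d\). For invertible \(P\), these are the matrices \(Q^{-s}B_iQ^s\).
* **(T2) Conditional independence**, imposed only when \(d=1\). For all \(x\in\{0,1\}^N\), all node sets \(S\) and all \(j\notin S\),
\[
(B^xQB_jB_S\mathbf 1)\otimes(B^x\mathbf 1)=(B^xQB_S\mathbf 1)\otimes(B^xQB_j\mathbf 1),
\]
where \(B_S=\prod_{i\in S}B_i\) and \(B^x=\prod_iB_i^{x_i}(I-B_i)^{1-x_i}\).

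For \(d\ge2\), only \(R=I\) is called *trivial*. For \(d=1\), the trivial twists are the tensor products that act only on isolated nodes, fixing constants and multiplying each isolated node's centered value by a \(k\)-th root of unity. Centering is at the stationary mean.

**Lemma 2.** Under Assumption 1, there is a null set \(\mathcal N\subset\Theta_\Gamma\) outside which \(P_\theta\) is non-degenerate and all its twists, for every \((k,\phi)\), are trivial.

**Theorem 1 (Identifiability under every schedule).** Let Assumptions 1 and 2 hold and let \(\theta\notin\mathcal N\). Take any initial law and any schedule with \(m\) rounds.

(a) Every candidate with \(\mathcal L'=\mathcal L\) has the true Granger causal graph. Moreover \(P'=P_\theta\), except that when \(d=1\) the lag-one autocorrelation of an isolated node may change sign.

(b) Suppose that \(d\ge2\) or that no node is isolated. Then there is \(C<\infty\) such that every candidate satisfies
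\[
\|P'-P_\theta\|\le C\,\|\mathcal L'-\mathcal L\|_2 .
\]

**Corollary 1 (Upper bound on the estimation error).** In case (b), for every \(M\) and every \(\epsilon\in(0,1)\), with probability at least \(1-\epsilon\),
\[
\|\widehat P-P_\theta\|\le 2C\,\frac{1+\sqrt{\log(1/\epsilon)}}{\sqrt M}.
\]
For some \(c'>0\) and all large \(M\), the estimated graph is wrong with probability at most \(e^{-c'\sqrt M}\).

Lemma 2 is proved in Appendix B, and the other statements in Appendix A.

**Remarks.** (i) The set \(\mathcal N\) does not depend on the schedule, the initial law or the testing mechanism. These may all be chosen by an adversary who knows \(\theta\). The constant \(C\) does depend on them and on \(\theta\).

(ii) If \(g\) is known, the coefficients are values or differences of values of \(g^{-1}\circ p_i\). They are therefore estimated at the same rate.

(iii) Identification extends to schedules that react to the record. Suppose an unknown randomized rule selects, from the past record, the set of tests available at each time, and that this set is logged. Suppose there is one schedule as in Theorem 1 which the rule, having followed it so far, always continues with positive probability. Multiply the conditional laws of \(O_t\), given the past and given that this schedule has been followed through time \(t\). The rule's probabilities cancel and the product is (3), as in the formula of Robins [1986]. Hence (a) applies.

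The general bound \(m\) is very large. For the usual hospital routine, a small constant suffices.

**Proposition 1 (Five periods suffice).** Let \(d=1\), let Assumption 1 hold, and let \(\mathcal T_i=\{\phi_i+lk:0\le l\le4\}\) with \(1\le\phi_i\le k\). Fix an initial law with full support. Fix a mechanism that, at every time and in every state, orders all available tests with positive probability. Then the conclusions of Theorem 1 and Corollary 1 hold with \(T=5k\) for almost every \(\theta\).

**Unobserved causes of testing.** In a *latent model*, \(Z_t\) is an arbitrary time-homogeneous finite Markov chain. Given its path, all \(y_t^{(i)}\) and \(S_t\) are independent, with laws \(f_i(\cdot\mid Z_t)\) and \(\pi_t(\cdot\mid Z_t)\). The laws \(f_i\) are unrestricted, so the series may be discrete, continuous or mixed. Call the model *persistent* if its transition matrix is invertible and Assumption 2 holds. Every finite continuous-time chain viewed on a regular grid has an invertible transition matrix. We now take \(T=\infty\).

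**Theorem 2 (Schedules that identify every model).** The following are equivalent.

(a) Each \(\mathcal T_i\) meets every arithmetic progression \(\phi+k\mathbb Z\), \(k\ge1\).

(b) Any two persistent latent models with the same record law have the same law of the complete series \((y_t)_{t\ge0}\). Their numbers of states and their testing mechanisms may differ.

The complete law determines every Granger causal relation among the series, and no exceptional set appears here. Condition (a) holds if a test is possible at any hour. It also holds almost surely if the gaps are independently 24 or 25 hours with equal probability. For Hawkes networks it can be dropped.

**Corollary 2.** Let every \(\mathcal T_i\) be infinite. Consider two persistent latent models in which the series follow networks \(P_\theta\), \(\theta\notin\mathcal N\), and \(P'\in\mathcal C_d\), respectively. If their record laws agree, the conclusion of Theorem 1(a) holds.

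For example, testing may depend on a hidden finite-valued level of suspicion that is updated by invertible kernels \(K_z\) depending on the patient's previous state \(z\). The joint transition matrix \((\bigoplus_zK_z)(P_\theta\otimes I)\) is then invertible. Both results are proved in Appendix C.

## 5 Examples: why the assumptions are needed

**Example 1 (Self-lags and the null set).** Take \(N=2\) and \(d=1\), and test both nodes at even times. Let each node be drawn from the other's last value through two-state kernels \(A_1,A_2\) with positive second eigenvalues. The two-step matrix is \(A_2A_1\otimes A_1A_2\). Each factor has the form \(\Pi+\rho(I-\Pi)\), with \(\Pi\) its stationary projection and \(0<\rho<1\), so it has the stochastic square root \(\Pi+\sqrt\rho\,(I-\Pi)\). Thus, without self-lags, an open set of two-cycles is indistinguishable from disconnected networks. Taking \(A_1=A_2\) shows that two identical independent nodes can imitate a two-cycle, so \(\mathcal N\) cannot be omitted.

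**Example 2 (Invertibility).** Let \(y_t\) be independent Bernoulli\((p)\) variables, \(p\in[1/4,3/4]\). Test with probability \(1/(4p)\) when \(y_t=1\), and \(1/(4(1-p))\) otherwise. The record law does not depend on \(p\). So Theorem 2 fails for singular transition matrices.

**Example 3 (Unrestricted use of both record and state).** Take two Hawkes networks, and let \(\eta>0\) be smaller than every conditional probability \(\mathbb P(y_t=y\mid Z_{t-1})\) in either. When \(y_t=y\), order all tests with probability \(\eta/\mathbb P(y_t=y\mid O_1,\dots,O_{t-1})\), and otherwise order none. Under both networks the \(O_t\) are independent, and each full result has probability \(\eta\). So nothing is identifiable if testing may depend arbitrarily on the hidden state and the record jointly.

## 6 Discussion

Sparse, asynchronous and informative testing does not, for almost every discrete Hawkes network with self-dependence, erase the fine-scale Granger causal graph. Nor does it change the parametric rate in the number of patients.

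These are results about what the data determine. The constant \(C\) is not explicit, and it cannot be uniform over schedules, because a network forgets its state across long gaps. The program (4) is non-convex and has exponential size. Our bound on the number of rounds is triply exponential in \(Nd\), and Proposition 1 suggests that it is far from sharp. Efficient algorithms for large sparse networks, continuous hidden states, and deterministic record-driven schedules remain open.

## A Proof of Theorem 1 and its consequences

### A.1 Two tools

We use the uniform Skolem–Mahler–Lech theorem [Schmidt, 2000]. There is a nondecreasing function \(c_0\) such that the zero set in \(\mathbb Z\) of a complex linear recurrence of order at most \(r\) is a union of at most \(c_0(r)\) sets, each a single integer or a progression \(\phi+k\mathbb Z\). One can take \(c_0\) doubly exponential [Amoroso and Viada, 2011].

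The theorem applies to any sequence \(\ell(A^tv)\), where \(A\) is invertible on a space of dimension at most \(r\) and \(\ell\) is linear. The map \(\ell\) may be vector-valued: compose it with a functional that vanishes on none of the countably many nonzero terms. Put \(c=c_0(2n^2)+1\). When \(r\le2n^2\), such a sequence with \(c\) zeros vanishes on an entire progression. Finitely many progressions can always be shrunk to a common modulus.

**Lemma 3.** Let \(P\) be non-degenerate, and fix any \((k,\phi)\). The matrices \(D_i(t)\), \(1\le i\le N\), \(t\in\phi_i+k\mathbb Z\), have no common invariant subspace other than \(0\) and \(\mathbb C^n\). Consequently, only scalars commute with all of them.

*Proof.* Suppose the set \(\mathcal X\) of invariant subspaces of some dimension \(0<r<n\) is nonempty. It is a closed subvariety of a Grassmannian, and \(P^k\mathcal X=\mathcal X\). The invertible matrices that are diagonal in an eigenbasis of \(P\) and preserve \(\mathcal X\) form a commutative algebraic group. Its identity component contains \(P^{kl}\) for some \(l\ge1\). A connected solvable algebraic group acting on a nonempty complete variety has a fixed point [Borel, 1991, Theorem 10.4]. So some \(W\in\mathcal X\) is invariant under \(P^{kl}\).

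Since \(P^{kl}\) has simple spectrum, \(W\) is spanned by eigenvectors of \(P\). It is therefore invariant under \(P^{\pm1}\), and hence under all \(D_{i,s}\). These generate all diagonal matrices, so \(W\) is a coordinate subspace. This contradicts the irreducibility of the Markov chain. The last assertion is Schur's lemma. ∎

By taking annihilators, the lemma also holds for row vectors.

### A.2 Proof of Lemma 1

Let \(\mathcal P_t\) be the span of the rows \(\mu E_{1,o_1}(1)\cdots E_{t,o_t}(t)\). Because \(\sum_oE_{t,o}(t)=I\),
\[
\mathcal P_t=\sum_o\mathcal P_{t-1}E_{t,o}(t)\supseteq\mathcal P_{t-1}.
\]
Suppose this space is constant across \(c\) consecutive rounds. At each time \(t\in\mathcal T_i\) in those rounds, it is invariant under \(G_{t,i}(t)\) and \((G_{t,i}D_i)(t)\), hence under \(D_i(t)\). Invariance of a fixed subspace is a linear condition on \(D_i(t)\). By A.1, it holds on a progression for each \(i\), and Lemma 3 shows that the space is everything.

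The dimension starts at 1 and therefore reaches \(n\) by time \(t_0\). The same argument runs backwards from \(T\) for the span of the columns \(E_{t+1,o_{t+1}}(t+1)\cdots E_{T,o_T}(T)\mathbf 1\). That span is everything at \(t=t_1\).

We can thus choose \(n\) records on \([1,t_0]\) whose rows \(\mu PE_{1,o_1}\cdots PE_{t_0,o_{t_0}}\) form an invertible matrix \(H^-\). Likewise, choose \(n\) records on \((t_1,T]\) whose columns \(PE_{t_1+1,o_{t_1+1}}\cdots PE_{T,o_T}\mathbf 1\) form an invertible matrix \(H^+\). For \(t\in\mathcal T_i\cap(t_0,t_1]\), put
\[
H_t[X]=H^-P^{t-t_0}XP^{t_1-t}H^+ .
\]
For \(X=G_{t,i}\) and \(X=G_{t,i}D_i\), its entries are probabilities of events in the record. So are the entries of \(H^-\mathbf 1\). With \(V=H^-P^{-t_0}\),
\[
V\mathbf 1=H^-\mathbf 1,\qquad VD_i(t)V^{-1}=H_t[G_{t,i}D_i]\,H_t[G_{t,i}]^{-1}. \tag{6}
\]

Form the same matrices for the candidate, using the same records. For small \(\delta\), the determinant of \(H'_t[G'_{t,i}]\) is bounded away from zero. Every factor in this product has entries in \([0,1]\), so every factor has a uniformly bounded inverse. Hence \(P'^{-1}\), \(V'\) and \(V'^{-1}\) are bounded, and (6) holds for the candidate. The right sides of (6) for the two models differ by \(O(\delta)\). Take \(U=V^{-1}V'\). ∎

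### A.3 Proof of Theorem 1(a)

Write \(P=P_\theta\), and apply Lemma 1 with \(\delta=0\). Put \(Q=UP'U^{-1}\) and \(B_i=UD_iU^{-1}\). Then \(Q\mathbf 1=\mathbf 1\), and
\[
Q^tB_iQ^{-t}=D_i(t) \tag{7}
\]
holds at \(c\) or more times for each \(i\). By A.1, it holds on progressions \(\phi_i+k\mathbb Z\).

Comparing (7) at \(t\) and \(t+k\) shows that \(P^{-k}Q^k\) commutes with these \(D_i(t)\). It is scalar by Lemma 3, and it fixes \(\mathbf 1\). Thus \(Q^k=P^k\). Since \(P^k\) has simple spectrum, \(Q\) commutes with \(P\).

Now \(R=P^{-1}Q\) satisfies \(R^k=I\) and \(R\mathbf 1=\mathbf 1\), and (7) gives \(B_i=R^{-\phi_i}D_iR^{\phi_i}\). The identities (T1) and (T2) hold for \((P',D_i)\), and they survive conjugation by \(U\) because \(U\mathbf 1=\mathbf 1\). So \(R\) is a twist, and it is trivial by Lemma 2.

If \(R=I\), put \(U_0=I\). Otherwise let \(R_i\) be the factor of \(R\) on the isolated node \(i\), and put \(U_0=\prod_iR_i^{-\phi_i}\). Then \(U_0\) fixes \(\mathbf 1\), commutes with \(Q\), and satisfies \(B_i=U_0D_iU_0^{-1}\). Hence \(U_1=U_0^{-1}U\) commutes with every \(D_i\) and conjugates \(P'\) to \(PR\). By (2), it commutes with every \(D_{i,s}\), so it is diagonal. It fixes \(\mathbf 1\), so \(U_1=I\) and \(P'=PR\).

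Since \(P'\) is real, the root of unity at each isolated node is \(\pm1\). Changing the sign of that node's nonzero autocorrelation does not change the graph. ∎

### A.4 Proof of Theorem 1(b)

Consider the smooth map
\[
\Psi(P',U)=\Big(U\mathbf 1,\ \big(UP'^tD_iP'^{-t}U^{-1}\big)_{i,\ t\in\mathcal T_i\cap(t_0,t_1]}\Big),
\]
where \(P'\) ranges over the invertible matrices in the affine space (2). We claim that its differential at \((P,I)\) is injective.

Let \((\dot P,\dot U)\) be in the kernel. Use dots for derivatives in this direction, with \(Q\) and \(B_i\) defined as in A.3. The pair consisting of \(Q^tB_iQ^{-t}\) and its derivative evolves in \(t\) by an invertible linear map on a space of dimension \(2n^2\). By A.1, the derivative vanishes on progressions \(\phi_i+k\mathbb Z\).

Differentiate the identity
\[
Q^k\,(Q^tB_iQ^{-t})=(Q^{t+k}B_iQ^{-t-k})\,Q^k
\]
at these times. Writing \(Y\) for the derivative of \(Q^k\), we find that \(P^{-k}Y\) commutes with the corresponding \(D_i(t)\). It is therefore scalar. Also \(\dot Q=\dot P+[\dot U,P]\) annihilates \(\mathbf 1\), so \(Y\mathbf 1=0\) and \(Y=0\).

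In an eigenbasis of \(P\), the entry \(Y_{ab}\) is \(\dot Q_{ab}\) times \((\lambda_a^k-\lambda_b^k)/(\lambda_a-\lambda_b)\), or times \(k\lambda_a^{k-1}\) when \(a=b\). These factors are nonzero, so \(\dot Q=0\), and then \(\dot B_i=0\). Since \(UD_{i,s}U^{-1}=Q^{-s}B_iQ^s\), the matrix \(\dot U\) commutes with all \(D_{i,s}\). It is diagonal and annihilates \(\mathbf 1\). So \(\dot U=0\) and \(\dot P=0\), which proves the claim.

The pairs \((P',U)\) with \(P'\in\mathcal C_d\) that obey the norm bounds of Lemma 1 form a compact set. By the argument of A.3, \(\Psi\) takes the value \(\Psi(P,I)\) on this set only at \((P,I)\). Hence \(\|P'-P\|\le C_1\|\Psi(P',U)-\Psi(P,I)\|\) on this set: near \((P,I)\) by the claim, and elsewhere by compactness. With (5), this proves (b) for \(\delta\le\delta_0\). For \(\delta>\delta_0\), use \(\|P'-P\|\le2\). ∎

### A.5 Proofs of Corollary 1 and Proposition 1

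*Proof of Corollary 1.* We have \(\mathbb E\|\widehat{\mathcal L}-\mathcal L\|_2\le M^{-1/2}\), and changing one record changes this norm by at most \(\sqrt2/M\). McDiarmid's inequality gives
\[
\mathbb P\big(\|\widehat{\mathcal L}-\mathcal L\|_2>M^{-1/2}+u\big)\le e^{-Mu^2}.
\]
The minimizer in (4) is within \(2\|\widehat{\mathcal L}-\mathcal L\|_2\) of \(\mathcal L\). Now apply Theorem 1(b). For large \(M\), the graph is correct whenever \(\|\widehat P-P\|<M^{-1/4}/2\). ∎

*Proof of Proposition 1.* Take \(t_0=k\) and \(t_1=4k\). Then (5) is available at both \(t\) and \(t+k\) for \(t\in\mathcal T_i\cap(k,3k]\). So A.2–A.4 apply without the recurrence theorem, provided that \(H^\pm\) are invertible and only scalars commute with these \(D_i(t)\). After clearing powers of \(\det P\), each requirement is the nonvanishing of a minor that is analytic in \(\theta\). It suffices to satisfy each one at some network of independent nodes.

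For \(H^\pm\), use the \(2^N\) records in which every test of the period is performed. For independent nodes, the determinants are polynomials in the \(2N\) transition probabilities, which range over an open set. These polynomials are nonzero, since at \(P=I\) both matrices are diagonal with positive diagonal.

For the last requirement, let the two-state kernel \(P_i\) of each node be invertible. The entries of \(P_i^k\) are positive, so \(D_i(t)\) and \(D_i(t+k)\) have no common eigenvector on the \(i\)-th tensor factor. They generate all \(2\times2\) matrices on that factor, as required. ∎

## B Proof of Lemma 2

### B.1 One example suffices

**Lemma 4.** Let \(P(\theta)\) be a real-analytic matrix on a connected open set. Fix \(k\) and finitely many polynomials \(h_l(P,R)\). Let \(\#(\theta)\) count the matrices \(R\) with \(RP=PR\), \(R^k=I\) and all \(h_l=0\). If \(P(\theta_0)\) has simple spectrum, then \(\#(\theta)\le\#(\theta_0)\) for almost every \(\theta\).

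*Proof.* The discriminant \(\Delta\) of the characteristic polynomial is nonzero at \(\theta_0\), hence almost everywhere. Where it is nonzero, the solutions of the first two equations are
\[
R_\omega=\sum_a\omega_a\prod_{b\ne a}\frac{P-\lambda_bI}{\lambda_a-\lambda_b},\qquad\omega_a^k=1 .
\]
In indeterminates \(z,x_l\), form \(\prod_\omega\big(z-\sum_lx_lh_l(P,R_\omega)\big)\). The exponent of the largest power of \(z\) dividing it is \(\#(\theta)\). The product is symmetric in the eigenvalues. After multiplication by a power of \(\Delta\), its coefficients are therefore polynomials in \(P\), and analytic in \(\theta\). A coefficient that is nonzero at \(\theta_0\) is nonzero almost everywhere. ∎

### B.2 A single node

We argue by induction on the memory depth, which requires a larger class of operators. A *pair* \(F=(F_0,F_1)\) consists of positive analytic functions on \(J\) whose Wronskian \(W=F_0F_1'-F_1F_0'\) never vanishes. Its *dual* is \(F^*=(F_1,F_0)/|W|\). The dual has Wronskian \(-1/W\), so it is a pair and \(F^{**}=F\).

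For \(a=(\nu,a_1,\dots,a_d)\) such that all arguments below lie in \(J\), define an operator on functions on \(\{0,1\}^d\) by
\[
(P_Ff)(u_1,\dots,u_d)=\sum_{b=0}^1F_b\Big(\nu+\sum_\tau a_\tau u_\tau\Big)f(b,u_1,\dots,u_{d-1}).
\]
For \(d=0\) it is the scalar \(F_0(\nu)+F_1(\nu)\). A Hawkes node corresponds to \(F=(1-g,g)\). Let \(\sigma_s\) be multiplication by \((-1)^{u_s}\), so that \(\sigma_sP_F=P_F\sigma_{s+1}\) for \(s<d\).

**Lemma 5.** Let \(F\) be a pair.

(a) For every \(d\ge0\) and \(L>1\), there is an \(a\) at which each of \(P_F\) and \(P_{F^*}\) has nonzero eigenvalues, any two of which differ in modulus by a factor greater than \(L\).

(b) Let \(d\ge2\) and \(k\ge1\). For almost every \(a\), only scalar matrices \(R\) satisfy
\[
RP_F=P_FR,\qquad R^k=I,\qquad[\sigma_1,R^{-1}\sigma_2R]=0. \tag{8}
\]

*Proof.* **Step 1: adding a weak lag.** Put \(a_d=\varepsilon\) and write \(P_\varepsilon\) for \(P_F\). Let \(A\) and \(A^*\) be the operators of depth \(d-1\) for \(F\) and \(F^*\), and suppose that \(A\) is invertible. For \(u\in\{0,1\}^{d-1}\), put \(\ell(u)=\nu+\sum_{\tau<d}a_\tau u_\tau\). For functions \(h\) of \(d-1\) bits and \(f\) of \(d\) bits, define
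\[
\begin{aligned}
(\iota h)(u,b)&=h(u), & (\mathsf pf)(u)&=\textstyle\sum_bF_b(\ell(u))f(b,u),\\
(\chi h)(b,u)&=\frac{(-1)^bh(u)}{2F_b(\ell(u))}, & (\mathsf qf)(u)&=f(u,1)-f(u,0).
\end{aligned}
\]
Direct substitution gives
\[
P_0=\iota\mathsf p,\quad\mathsf p\iota=A,\quad\mathsf p\sigma_1\chi=I,\quad
\sigma_s\iota=\iota\sigma_s,\quad\sigma_{s+1}\chi=\chi\sigma_s\quad(s<d). \tag{9}
\]
Also \(\operatorname{im}\chi=\ker\mathsf p\) and \(\operatorname{im}\iota=\ker\mathsf q\). These two spaces are complementary because \(A\) is invertible. The coordinates of \(f\) in them are \(A^{-1}\mathsf pf\) and \((\mathsf q\chi)^{-1}\mathsf qf\).

In these coordinates \(P_0=\operatorname{diag}(A,0)\). The two blocks have disjoint spectra, so their spectral subspaces continue analytically in \(\varepsilon\). In a corresponding analytic basis,
\[
P_\varepsilon=\operatorname{diag}(A_\varepsilon,\varepsilon K_\varepsilon),\qquad A_0=A,\qquad K_0=(\mathsf q\chi)^{-1}\mathsf p'\chi . \tag{10}
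\]
Here \(\mathsf p'\) is \(\mathsf p\) with \(F\) replaced by \(F'\); the formula for \(K_0\) follows from \(\partial_\varepsilon P_\varepsilon|_0=u_d\,\iota\mathsf p'\).

The matrix \(\mathsf p'\chi\) is diagonal with entries \(-W/(2F_0F_1)\). For \(d\ge2\), the nonzero entries of \(\mathsf q\chi(\mathsf p'\chi)^{-1}\) are at positions \((u,v)\) with \(v=(u_2,\dots,u_{d-1},b)\). They equal
\[
(-1)^{u_1+b}\,\frac{F_{1-u_1}(\ell(v))}{W(\ell(v))}=\operatorname{sgn}(W)\,(-1)^{|u|+|v|}A^*(v,u),
\]
where \(|u|\) counts the ones in \(u\). Consequently, for an invertible diagonal matrix \(\Lambda\),
\[
K_0^{-1}=\operatorname{sgn}(W)\,\Lambda\,(A^*)^{\mathsf T}\Lambda^{-1}. \tag{11}
\]
For \(d=1\), both sides equal \((F_0+F_1)/W\).

By (10) and (11), the eigenvalues of \(P_\varepsilon\) are asymptotic to those of \(A\) and to \(\operatorname{sgn}(W)\varepsilon\) times the reciprocals of those of \(A^*\). The same holds with \(F\) and \(F^*\) exchanged. Part (a) follows by induction from \(d=0\), taking \(\varepsilon\ne0\) small.

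**Step 2: passing to a limit.** For (b), Lemma 4 shows that one parameter with simple spectrum and only the \(k\) scalar solutions suffices. We will choose the first \(d-1\) lags so that \(A\) and \(A^*\) are invertible with simple spectra. By (a) and analyticity, this holds almost everywhere.

Suppose that (8) has a nonscalar solution \(R_\varepsilon\) along a sequence of nonzero \(\varepsilon\to0\). It is diagonal in the eigenbasis of (10). Along a subsequence, its eigenvalue on each eigenvector is constant. Then \(R_\varepsilon\) converges to \(\operatorname{diag}(R_1,R_2)\), with the same eigenvalues, where \(R_1\) commutes with \(A\) and \(R_2\) with \(K_0\). Conjugating (8) by powers of \(P_\varepsilon\) gives \([\sigma_s,R_\varepsilon^{-1}\sigma_{s+1}R_\varepsilon]=0\) for all \(s<d\). These relations pass to the limit. We now derive a contradiction.

**Step 3: depth two.** Let \(\sigma=\operatorname{diag}(1,-1)\). At \(\varepsilon=0\), (9) and \(\mathsf p\sigma_2=\sigma\mathsf p\) give
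\[
\sigma_1=\begin{pmatrix}\sigma&A^{-1}\\0&*\end{pmatrix},\qquad
\sigma_2=\begin{pmatrix}A^{-1}\sigma A&0\\Y&\sigma\end{pmatrix}
\]
for some \(Y\). Put \(\tilde A=AR_1\). The upper left block of the commutation relation is
\[
[\sigma,\tilde A^{-1}\sigma\tilde A]=-A^{-1}R_2^{-1}YR_1. \tag{12}
\]
This also holds with \(R_1=R_2=I\). For an invertible \(2\times2\) matrix \(X\),
\[
\det[\sigma,X^{-1}\sigma X]=-16\,\Pi(X)/(\det X)^2,
\]
where \(\Pi(X)\) is the product of its four entries. Taking determinants in (12) shows that \(Y\) is invertible and that \(\Pi(\tilde A)/\Pi(A)\) is a \(k\)-th root of unity.

Choose \(\nu\) with \(F_0(\nu)\ne F_1(\nu)\), and take \(a_1\ne0\) small. The eigenvalues of \(A\) are \(\lambda\) and \(\rho\lambda\), where \(\lambda=F_0(\nu)+F_1(\nu)+O(a_1)\) and \(\rho\) has exact order \(a_1\). Rescale \(R_\varepsilon\) so that the corresponding eigenvalues of \(R_1\) are \(1\) and \(\omega\). Then \(\tilde A=s(A+xI)\), with
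\[
s=\frac{1-\omega\rho}{1-\rho},\qquad x=(\omega-1)\rho\lambda+O(\rho^2).
\]
Therefore
\[
\frac{\Pi(\tilde A)}{\Pi(A)}=s^4\Big(1+\frac x{A_{00}}\Big)\Big(1+\frac x{A_{11}}\Big)
=1-(1-\omega)\rho\,\frac{(F_0(\nu)-F_1(\nu))^2}{F_0(\nu)F_1(\nu)}+O(a_1^2).
\]
Fix \(a_1\) so small that this is not a \(k\)-th root of unity for any of the finitely many \(\omega\ne1\). Then \(R_1=I\). Since \(Y\) is invertible, (12) gives \(R_2=I\). So \(R_\varepsilon\) is scalar, a contradiction.

**Step 4: depth at least three.** Choose the first \(d-1\) lags so that (b) also holds for \(A\) and \(A^*\). On \(\operatorname{im}\iota\), the relation for \(s=1\) gives (8) for \((A,R_1)\). So \(R_1\) is scalar. On \(\operatorname{im}\chi\), the relation for \(s=2\) gives \([\sigma_1,R_2^{-1}\sigma_2R_2]=0\). By (11), the inverse transpose of \(\Lambda^{-1}R_2\Lambda\) satisfies (8) for \(A^*\). So \(R_2\) is scalar too.

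After rescaling, \(R_\varepsilon=\operatorname{diag}(I,\omega I)\) with \(\omega\ne1\). Let \(X_{12}\) and \(X_{21}\) be the off-diagonal blocks of \(\sigma_1\) in the basis (10). Use \(\sigma_2=P_\varepsilon^{-1}\sigma_1P_\varepsilon\), and subtract the upper left block of \([\sigma_1,\sigma_2]=0\) from that of the commutator in (8). This gives
\[
X_{12}K_\varepsilon^{-1}X_{21}A_\varepsilon=-\omega\varepsilon^2A_\varepsilon^{-1}X_{12}K_\varepsilon X_{21}.
\]
By (9), \(X_{12}\to A^{-1}\). Thus \(X_{12}\), \(K_\varepsilon\) and \(A_\varepsilon\) all have invertible limits, and \(\|X_{21}\|\le O(\varepsilon^2)\|X_{21}\|\). Hence \(X_{21}=0\) for small \(\varepsilon\) in the sequence.

The first spectral subspace is then invariant under \(P_\varepsilon^{\pm1}\) and \(\sigma_1\), hence under every \(\sigma_s\). It is a proper nonzero coordinate subspace invariant under \(P_\varepsilon\). This is impossible, because the shift graph on \(\{0,1\}^d\) is strongly connected and all its weights are positive. ∎

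### B.3 Non-degeneracy, and networks with \(d\ge2\)

Set all cross-node coefficients to zero, so that \(P=\bigotimes_iP_i\). Choose the nodes successively by Lemma 5(a). At each stage, take \(L\) larger than the ratio of the extreme eigenvalue moduli of the preceding product. The eigenvalues of \(P\) are then nonzero with distinct moduli. By analyticity, and a countable union over \(k\), almost every \(P_\theta\) is non-degenerate. The same holds within the family of independent networks.

Let \(d\ge2\) and fix \((k,\phi)\). Choose a non-degenerate independent network whose nodes all satisfy Lemma 5(b). A twist \(R\) is diagonal in the product eigenbasis. Fix an eigenvector for every node but \(i\). On the resulting subspace, (T1) for \(D_{i,0}\) and \(D_{i,1}\) gives (8), so \(R\) is scalar there. Its eigenvalue is thus independent of each tensor index, and \(R\mathbf 1=\mathbf 1\) forces \(R=I\).

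The twist conditions are polynomial because \(R^{-1}=R^{k-1}\). By Lemma 4, the identity is the only \((k,\phi)\)-twist for almost every \(\theta\).

### B.4 Networks with \(d=1\)

Fix \((k,\phi)\), and let \(q\) be the number of isolated nodes. The \(k^q\) trivial twists always satisfy (T1) and (T2). Indeed, the matrix \(U_0\) of A.3 conjugates \((PR,D_i)\) to \((Q,B_i)\), and the rows of \(PR\) are products of complex measures of mass one. By Lemma 4, it suffices to find a parameter with simple spectrum and at most \(k^q\) twists.

Start at an independent network \(\theta_0\). Let \(\bar y_i\) be the stationary mean of node \(i\), let \(\rho_i\) be its second eigenvalue, and put \(\xi_i=y^{(i)}-\bar y_i\). The pairs \((\bar y_i,\rho_i)\) range over an open set. So we may require that \(P\) is non-degenerate, that \(\bar y_i\ne1/2\), and that
\[
\Big(\frac{1-\omega\rho_i}{1-\rho_i}\Big)^k\ne\Big(\frac{1-\omega'\rho_j}{1-\rho_j}\Big)^k \tag{13}
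\]
for all \(i\ne j\) and all \(k\)-th roots of unity \((\omega,\omega')\ne(1,1)\).

The eigenvectors at \(\theta_0\) are \(\xi_S=\prod_{i\in S}\xi_i\). On a small ball around \(\theta_0\), the possible twists form finitely many analytic branches, labeled by their eigenvalues \((\omega_S)\), with \(\omega_\emptyset=1\). Each branch is a twist either throughout the ball or only on a null set. It remains to show that at most \(k^q\) branches are twists throughout. Consider such a branch, and put \(X_i=B_i-\bar y_iI\).

**Step 1: the eigenvalues multiply.** At \(\theta_0\), the vector \(\prod_{i\in S}X_i\mathbf 1\) is a nonzero multiple of \(\xi_S\). These vectors form a basis and lie in the span of the \(2^N\) vectors \(B^x\mathbf 1\). So every \(B^x\mathbf 1\) is nonzero at and near \(\theta_0\).

Suppose that \(QX_j\mathbf 1=\lambda X_j\mathbf 1\). Since \(Q\mathbf 1=\mathbf 1\), (T2) remains true with \(B_j\) replaced by \(X_j\). Its last factor is then \(\lambda(x_j-\bar y_j)B^x\mathbf 1\). Cancelling \(B^x\mathbf 1\) and summing over \(x\) gives
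\[
QX_jh\mathbf 1=\lambda X_jQh\mathbf 1 \tag{14}
\]
for every polynomial \(h\) in the \(B_i\), \(i\ne j\). At \(\theta_0\), this yields \(\omega_{S\cup\{j\}}=\omega_S\omega_j\) for \(j\notin S\). Hence \(\omega_S=\prod_{i\in S}\omega_i\).

**Step 2: an edge fixes both endpoints.** Suppose that \(\Gamma\) allows \(j\to i\), with \(j\ne i\). Add \(\varepsilon\xi_j\) to the argument of \(g\) at node \(i\), and restrict to functions of these two nodes. Then
\[
P\xi_j=\rho_j\xi_j,\qquad P\xi_i=\rho_i\xi_i+\varepsilon(\beta+\gamma\xi_i)\xi_j+O(\varepsilon^2).
\]
Here \(\beta\) is a convex combination of two values of \(g'\), so \(\beta\ne0\). There is an eigenbasis \(\mathbf 1,\xi_j,e_i,e_{ij}\), with \(e_i=\xi_i+O(\varepsilon)\) and \(e_{ij}=\xi_i\xi_j+O(\varepsilon)\). Normalize it so that
\[
\xi_i=b_0\mathbf 1+b_j\xi_j+e_i+b_{ij}e_{ij},\qquad b_{ij}=O(\varepsilon).
\]
Let \(L(f)\) be the coefficient of \(\xi_j\) in the expansion of \(f\) in this basis. Applying \(LP=\rho_jL\) to \(\xi_i\) gives
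\[
b_j=\frac{\varepsilon\beta}{\rho_j-\rho_i}+O(\varepsilon^2).
\]

Use (14) with \(h=X_i\) and \(\lambda=\omega_j\rho_j\). Multiply by \(R^{\phi_j}\), apply \(L\), and divide by \(\lambda\). With \(\psi=\phi_j-\phi_i\), we obtain
\[
L\big(\xi_j\cdot(I-Q)R^\psi\xi_i\big)=0 .
\]
Now \(L(\xi_j^2)=1-2\bar y_j\), while \(L(\xi_je_i)\) and \(L(\xi_je_{ij})\) vanish at \(\varepsilon=0\). Therefore
\[
\omega_i^\psi(1-\omega_i\rho_i)\,L(\xi_je_i)+\omega_j^\psi(1-\omega_j\rho_j)(1-2\bar y_j)\,b_j=O(\varepsilon^2).
\]
The identity is always a twist, so the same relation holds with \(\omega_i=\omega_j=1\). Since \((1-2\bar y_j)b_j\) has exact order \(\varepsilon\), eliminating \(L(\xi_je_i)\) gives
\[
\omega_i^\psi\,\frac{1-\omega_i\rho_i}{1-\rho_i}=\omega_j^\psi\,\frac{1-\omega_j\rho_j}{1-\rho_j}.
\]
By (13), \(\omega_i=\omega_j=1\). Only isolated nodes can have \(\omega_i\ne1\), so at most \(k^q\) branches remain.

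Taking the union of the exceptional sets in B.3 and B.4 over the countably many pairs \((k,\phi)\) proves Lemma 2. ∎

## C Proofs of Theorem 2 and Corollary 2

**Lemma 6.** Let two persistent latent models have the same record law. There are \(k\ge1\) and unions \(\Phi_i\) of residue classes modulo \(k\), with \(\mathcal T_i\setminus\Phi_i\) finite, such that \((y_t^{(i)}:t\ge0,\ t\in\Phi_i)\) has the same joint law in both models.

*Proof.* For an event \(A\) concerning \(O_t\), let \(E_{t,A}\) be diagonal with entries \(\mathbb P(O_t\in A\mid Z_t=z)\). For a measurable set \(B\), let \(D_i^B\) be diagonal with entries \(f_i(B\mid z)\). Take direct sums of all matrices over the two models, and put \(\bar\mu=(\mu,-\mu')\). The notation \(X(t)\) now refers to the direct sum of the transition matrices.

Let \(\mathcal F_t\) be the span of all vectors
\[
E_{t+1,A_{t+1}}(t+1)\cdots E_{u,A_u}(u)\,\mathbf 1,\qquad u\ge t.
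\]
Equality of the record laws says that \(\bar\mu\) annihilates \(\mathcal F_0\). The sure event gives the identity matrix, so \(\mathcal F_{t-1}\supseteq\mathcal F_t\). By finite dimension, these spaces eventually equal one space \(\mathcal F\). It contains \(\mathbf 1\), is annihilated by \(\bar\mu\), and is invariant under every \(E_{t,A}(t)\) for large \(t\).

The event that node \(i\) is tested with a result in \(B\) has matrix \(G_{t,i}D_i^B\). By Assumption 2, \(\mathcal F\) is therefore invariant under all \(D_i^B(t)\) for large \(t\in\mathcal T_i\). The matrices \(D_i^B\) span a finite-dimensional space. By A.1, the set of integers \(t\) with this invariance is a finite union of points and progressions. Let \(\Phi_i\) be the union of the progressions.

For \(t_l\in\Phi_{i_l}\), it follows that
\[
\bar\mu\,D_{i_1}^{B_1}(t_1)\cdots D_{i_r}^{B_r}(t_r)\,\mathbf 1=0 .
\]
When \(0\le t_1\le\dots\le t_r\) and the pairs \((i_l,t_l)\) are distinct, the left side is the difference between the two probabilities that \(y_{t_l}^{(i_l)}\in B_l\) for all \(l\). These probabilities determine the joint law. ∎

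*Proof of Theorem 2.* Every progression contains infinitely many disjoint progressions. Under (a), each \(\mathcal T_i\) therefore meets every progression infinitely often. So \(\Phi_i=\mathbb Z\) in Lemma 6, which gives (b).

Conversely, suppose that \(\mathcal T_i\) misses \(\phi+k\mathbb Z\). Take \(Z_t=t\bmod k\), whose transition matrix is a permutation matrix, and perform every available test. In one model let all series vanish. In the other, let \(y_t^{(i)}=1\) exactly when \(Z_t\equiv\phi\), and let the remaining series vanish. The records agree and the complete laws differ. ∎

*Proof of Corollary 2.* Each \(\mathcal T_i\) is infinite, so each \(\Phi_i\) in Lemma 6 is nonempty. The two networks thus have the same record law on the periodic schedule \((\Phi_i)\) with every test performed. This schedule has arbitrarily many rounds. Start at time \(d-1\) and apply Theorem 1(a). ∎
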